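# Non-Adaptive Learning of Erdős–Rényi Graphs at the Exact Threshold in Optimal Decoding Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning an Erdős–Rényi graph with $n$ vertices, edge probability $q$ and $\bar k=\Theta(n^{2\theta})$ expected edges from non-adaptive edge-detecting queries. The known fast decoders (Ta–Scarlett, 2025; Ta, 2026) need $O(\bar k\log n)$ tests with large constants. We show that fast decoding is compatible with the best possible constant. Let
$$t^*=\bar k\max\Big\{\log_2\frac1q,\ \frac{\log_2\bar k}{\ln 2}\Big\},$$
the threshold below which every non-adaptive scheme fails. For every $\theta\in(0,1)$, we recover the graph with high probability from $(1+\epsilon)t^*$ tests in the optimal expected decoding time $O(\bar k\log n)$, after polynomial-time pre-processing of the design. With no pre-processing, we obtain decoding time $O(\bar k^{1+\delta})$ for any fixed $\delta>0$. This takes $(1+\epsilon)t^*$ tests when $\theta\ge0.581$, and at most $(\frac32+\epsilon)t^*$ tests for every $\theta$. Both results hold for random hypergraphs of any fixed uniformity, including standard group testing.

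## I. Introduction

An edge-detecting query selects a set of vertices of an unknown graph and reveals whether the set contains an edge. Learning a graph from such queries is a group testing problem [13] whose items are the vertex pairs, with the restriction that each pool consists of all pairs inside a vertex set. In the non-adaptive setting the restriction is costly in the worst case, where graphs with $k$ edges require $\Omega(\min\{k^2\log n,n^2\})$ tests [4].

For Erdős–Rényi (ER) graphs, two objectives have been pursued separately. The first is the leading constant in the number of tests. Li, Fresacher and Scarlett [2] gave explicit upper and lower bounds of order $\bar k\log n$. These do not match, and the decoders behind the upper bounds take $\Omega(n^2)$ time. The second objective is decoding time. Ta and Scarlett [1] used binary splitting to decode $O(\bar k\log n)$ tests in time $O(\bar k^{1+\delta}\log n)$, or in time $\bar k\,\mathrm{polylog}(n)$ after polynomial-time pre-processing. Ta [3] reduced the time to $O(\bar k\log n)$. These schemes give up large constant factors in the number of tests, and [1] asks for substantially better constants.

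In this paper, we attain the optimal constant and the optimal order of decoding time with a single scheme. Three obstacles stand in the way:

- A splitting decoder learns only from negative tests, and it spends further tests on verifying its final candidates. Each of these features can cost a constant factor.
- The known efficient scheme at the group testing threshold [5] is spatially coupled, meaning that each test involves only a few consecutive classes of items. We cannot choose the items of a test freely, since a vertex set brings in all of its pairs.
- The decoder of [5] examines every item, and its analysis uses independent placements of items. We can afford to examine only about $\bar k$ objects, and pairs sharing a vertex are placed dependently.

### A. Related Work

Adaptive graph learning is well understood [14]. For non-adaptive learning of ER graphs, the best previous constant that we know of is that of the DD algorithm in [2]; see Table I. Random hypergraphs are studied in [10], [11].

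For unrestricted group testing, Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick [5] determined the exact threshold and attained it with a decoder that is polynomial in the number of items. Bay, Price and Scarlett [6] extended the threshold to all sparsity regimes. Non-adaptive binary splitting is due to Price and Scarlett [7] and to Cheraghchi and Nakos [8]. For $k$ defectives among $n$ items, Wang, Gabrys and Guruswami [9] reduced its number of tests to $(1+\epsilon)k\ln n/(\ln2)^2$ while keeping $O(k\log n)$ time, and asked how far this constant can be lowered. Our results also address that question.

### B. Overview of Techniques and Contributions

We describe the method informally for graphs.

*Splitting stops early.* We run binary splitting for only an $O(\epsilon)$ fraction of its levels, so its large constant is harmless. This produces $O(\bar k)$ candidate pairs of blocks, which we call boxes. It remains to locate the edges inside each box.

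*Short windows.* In each repetition of the main design, the block of a vertex determines its tests up to a constant number of choices. A codeword attached to its position in the block makes the final choice. All pairs in a box therefore lie in a common *window* of $O(\log n)$ tests. The window has only polynomially many states, so any polynomial-time decoding rule for a box can be tabulated in advance. Short windows also simplify the analysis, because with high probability every window is affected by only $O(1)$ wrongly decoded boxes.

*Spatial coupling with vertex sets.* We divide the vertices into a constant number of parts and give each pair of parts a random label. Each test draws its vertices from a set of parts whose pairs have consecutive labels. Boxes are decoded in order of label, using a weighted count of the positive tests that earlier edges do not explain. A second pass corrects the remaining errors.

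*Removing the tables.* Without pre-processing, we search each box in $L$ large steps, using codes that depend on successively longer prefixes of a vertex's position. The last step needs extra tests. For $\theta\ge0.581$, the threshold $t^*$ leaves room for them.

Spatial coupling, weighted counts of unexplained tests and a clean-up phase come from [5]. Polynomial incidence rules go back to Kautz and Singleton [12], and Ta [3] used affine ones to find the common test of two blocks in constant time. Prefix-dependent codes with a redundant tail are familiar from sequential decoding and from [15]. The new ingredients are the windows, the realization of coupling by vertex sets, and the local analysis that they permit.

**Table I.** Non-adaptive schemes for ER graphs. Factors $1+\epsilon$ are omitted, and $t^\flat$ is defined in (1).

| Reference | Number of tests | Decoding time |
|---|---|---|
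| DD [2] | $2\mathrm e\max\{\theta,1-\theta\}\,\bar k\ln n$ | $\Omega(n^2)$ |
| Binary splitting [1] | $O(\bar k\log n)$ | $O(\bar k^{1+\delta}\log n)$ |
| Affine splitting [3] | $O(\bar k\log n)$ | $O(\bar k\log n)$ |
| **Theorem 1** | $t^*$ (optimal) | $O(\bar k\log n)$ expected, with pre-processing |
| **Theorem 2** | $t^\flat$ (optimal for $\theta\ge0.581$) | $O(\bar k^{1+\delta})$ |

## II. Problem Setup and Preliminaries

Fix $r\ge1$. The unknown hypergraph $G=([n],E)$ contains each $r$-subset of $[n]$ independently with probability $q$. Graphs correspond to $r=2$, and group testing to $r=1$. A test is a vertex set, and it is positive if it contains an edge. All tests are chosen in advance. The error probability $P_e=\mathbb P[\widehat E\ne E]$ is taken over both $G$ and the design.

### A. Sparsity Regime and Converse

We assume that $q=\Theta(n^{-r(1-\theta)})$ for a fixed $\theta\in(0,1)$, so that $\bar k=q\binom nr=\Theta(n^{r\theta})$. Let
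$$D=\ln\frac1q,\qquad \Lambda=\log_2\bar k,$$
both of which are $\Theta(\log n)$. Define
$$t^*=\frac{\bar k}{\ln2}\max\{D,\Lambda\},\qquad t^\flat=\frac{\bar k}{\ln2}\max\Big\{D+\frac\Lambda2,\ \Lambda\Big\}.\tag{1}$$
We always have $t^\flat\le\frac32t^*$. Moreover, $t^\flat=(1+o(1))t^*$ when $\theta\ge\theta_0:=\frac{2\ln2}{1+2\ln2}=0.5809\ldots$

The converse is inherited from group testing. Suppose that each of $n'$ items is defective independently with probability $q$, where $1/n'\ll q\le\frac12$, and put $\bar k=qn'$. By [6, Theorem 2.1], which builds on [5], every non-adaptive scheme with at most $(1-\epsilon)\min\{t^*,n'\}$ tests has success probability $o(1)$. Taking $n'=\binom nr$ shows that **$(1-\epsilon)t^*$ edge-detecting tests force $P_e\to1$**.

### B. Mathematical and Computational Assumptions

As in [1], we use a word-RAM with $\Theta(\log n)$-bit words. Reading one outcome takes unit time, as does addition or multiplication in a field of polynomial size. Pre-processing means computation that depends on the design but not on the outcomes. A decoder that reads at most $s$ outcomes has at most $2^s$ possible outputs, so $\Omega(\bar k\log n)$ expected decoding time is necessary. Throughout, $n$ is sufficiently large.

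### C. Order-Optimal Splitting

We use the following subroutine on small portions of the problem. It is a routine $r$-uniform version of the schemes in [1], [3], and is proved in Appendix B.

**Lemma 1.** *There is a constant $C_0=C_0(r)$ with the following property. Let $U$ be a fixed set of $\Theta(n)$ vertices, and let $k_U=q\binom{|U|}r$.*

*(a) Suppose that $U$ is divided into $g\ge k_U^{1/r}$ equal blocks. From at most $C_0k_U(1+\ln(g^r/k_U))$ non-adaptive tests, one can compute a list of expected length $O(k_U)$ that includes every $r$-set of blocks whose union contains an edge.*

*(b) From at most $C_0k_U\ln n$ non-adaptive tests, one can recover the edges inside $U$ with probability $1-O(n^{-3r})$.*

*Both decoders take expected time $O(k_U\log n)$, and both designs are described by $O(\log n)$ words.*

### D. Templates

Call an $r$-subset of $[P]$ a *type*. The next lemma, proved in Appendix C, supplies the coupling pattern.

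**Lemma 2.** *Let $M>r$, $S=\binom Mr$ and $\epsilon>0$. For every sufficiently large $P$, there are an integer $N\ge1$, an integer label for each type, and a family $\mathcal Q$ of $M$-subsets of $[P]$, called templates, such that:*

1. *The $S$ types inside each template have distinct labels. Their positions $1,\dots,S$ in increasing order of label are called their ranks in that template.*
2. *All but $\epsilon\binom Pr$ types are regular, meaning that for each $\rho\in[S]$ they have rank $\rho$ in at least $N$ templates.*
3. $|\mathcal Q|\le(1+\epsilon)N\binom Pr$.

## III. Splitting at the Threshold

### A. Parameters

Fix $0<\epsilon<\min\{\theta,1/20\}$ and a number of levels $L\ge1$. Put
$$d=\frac DL,\qquad\tau=(1+3\epsilon)d,\qquad\Gamma=\begin{cases}\max\{D,\Lambda\}&L=1,\\ \max\{D+\Lambda/2,\Lambda\}&L\ge2.\end{cases}$$
A potential edge will be examined in $\Delta_\ell$ tests at level $\ell$, where
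$$\Delta_\ell=(1+7\epsilon)d+O(1)\quad(\ell<L),\qquad\Delta:=\sum_{\ell=1}^L\Delta_\ell=(1+7\epsilon)\Gamma+O(1).\tag{2}$$
The $O(1)$ terms make each $\Delta_\ell$ a multiple of the constant $NS$ below. Note that $\Delta_L\ge(1+7\epsilon)d-O(1)$. We choose the remaining constants in the following order.

1. Choose $K$ such that $\int_0^12^{-x}\min\{K,-\ln(1-2^{x-1})\}\,dx>1-\epsilon$. This is possible because, without truncation, the substitution $a=2^{-x}$ gives the value $\frac1{\ln2}\int_{1/2}^1\ln\frac a{a-1/2}\,da=1$.
2. Set $C_1=\lceil L(r+2)/(\epsilon(1-\theta))\rceil$.
3. Choose $\gamma>0$ so small that $u:=\gamma D$ and $\Phi:=\sum_{i\le5u}\binom\Delta i$ satisfy
$$6Ku\le\epsilon d/3,\qquad\Phi\le\exp(\epsilon d/3),\qquad\Phi^{2L}2^{11Lu}\le\bar k^{\epsilon}.\tag{3}$$
This is possible because $\ln\Phi=O(\gamma\ln(1/\gamma))D$.
4. Choose $\eta>0$ so small that
$$C_1\eta\Delta\le u/2,\qquad\sum_{i\le\eta\Delta+1}\binom{2C_1\Delta}i\le\exp(d).\tag{4}$$
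5. Choose $M$ large, set $S=\binom Mr$, and for $\rho\in[S]$ define
$$a_\rho=2^{-(\rho-1)/S},\qquad b_\rho=\frac1{2a_\rho},\qquad w_\rho=\min\{K,-\ln(1-b_\rho)\}.$$
We require that $\frac1S\sum_\rho a_\rho w_\rho\ge1-\epsilon$, which holds for large $M$ by the choice of $K$. We also require (6) in Appendix D.
6. Take $P\ge1/\epsilon$, $N$, the labels and $\mathcal Q$ from Lemma 2.
7. Choose a prime $m>P$ that is large enough for Lemma 3 below.

### B. Testing Procedure

**Vertices.** Using the prime number theorem, choose a prime
$$p=(1+o(1))\frac n{Pm}\Big(\frac{qS}{\ln2}\Big)^{1/r}=\Theta(n^\theta).$$
Let $h=\lfloor\exp(\epsilon d/r)\rfloor<p$ and $B=\lfloor(n/(Pph))^{1/L}\rfloor$. Apart from a set $V_0$ of $o(n)$ leftover vertices, identify the vertices with the tuples
$$(i,x,y,\sigma)\in[P]\times[h]\times\mathbb F_p\times[B]^L.$$
Fixing $i$ gives a *part*, and fixing $(i,x,y)$ gives a *block*. An $r$-set that meets $r$ different parts is an *item*, and these parts form its type. Every other $r$-set is *degenerate*.

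**Nodes.** A *node* $z$ at level $\ell\in\{0,\dots,L\}$ is specified by $r$ blocks from different parts and a prefix $(\sigma_1,\dots,\sigma_\ell)$ for each of them. Let $V(z)$ consist of the vertices of these blocks that have the respective prefixes. We identify $z$ with the set of items inside $V(z)$.

Level-0 nodes are called *boxes*. Each box is the root of a $B^r$-ary tree whose leaves are its items, and we write $z^{(i)}$ for the level-$i$ ancestor of $z$. A node counts as its own ancestor. A box is *regular* if its type is regular. The expected number $\mu$ of edges in a box and the branching factor satisfy
$$\mu=qB^{rL}=\Theta(h^{-r})=\Theta(\exp(-\epsilon d)),\qquad B^r=\Theta(\exp(d-\epsilon d/L))\le\exp(d).\tag{5}$$

**Codes.** Regard a prefix of length $\ell$ as a vector in $\mathbb F_m^{\lceil\log_mn\rceil}$ by writing its index in base $m$. For each $\ell\in[L]$, draw $R_\ell=\Delta_\ell/(NS)$ independent uniformly random affine functions from this space to $\mathbb F_m$. We call these the level-$\ell$ functions.

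> **Algorithm 1 (Testing).**
>
> 1. *Main tests.* Create one repetition for each template $Q$, level $\ell$ and level-$\ell$ function $c$. Number these $O(\log n)$ repetitions $j=1,2,\dots$. In repetition $j$, for all $f\in\mathbb F_p[X]$ and $\varphi\in\mathbb F_m[X]$ of degree less than $r$, test
> $$T(j,f,\varphi)=\{(i,x,y,\sigma):\ i\in Q,\ \ y+jx+j^2i^r=f(i),\ \ c(\sigma_1,\dots,\sigma_\ell)=\varphi(i)\}.$$
> 2. *Locating boxes.* Apply the design of Lemma 1(a) to the $Pph$ blocks.
> 3. *Exceptional edges.* Consider each union of $V_0$ with $r-1$ parts, and each union of $r$ parts forming a non-regular type. Enlarge it to $\lceil rn/P\rceil$ vertices and apply the design of Lemma 1(b).

An edge is *exceptional* if it is degenerate or has non-regular type. Step 3 covers all such edges. In the decoder and its analysis, "test" will mean a main test.

**Windows.** For each regular type and each $\rho\in[S]$, fix exactly $N$ templates in which the type has rank $\rho$. The repetitions of these templates are *assigned* to the type. There are $\Delta_\ell$ of them at level $\ell$, divided equally among the ranks.

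Let $A$ be a regular box. In each assigned repetition $j$, interpolation gives a unique $f$ such that the items of $A$ lie in the tests $T(j,f,\cdot)$. These $m^r\Delta$ tests form the *window* $W(A)$. A test in $W(A)$ has *weight* $w_\rho$, where $\rho$ is the rank of $A$'s type in its template.

For a node $z$ of $A$ at level $\ell\ge1$, each assigned level-$\ell$ repetition has exactly one test containing $V(z)$. We call these the $\Delta_\ell$ *tests of $z$*. A box $A'\ne A$ is a *neighbor* of $A$ if a test of $W(A)$ contains an item of $A'$.

**Lemma 3.** *With probability $1-o(1)$, the design has the following properties.*

- **(D1)** *Each test contains $(1+o(1))(\ln2/(qS))^{1/r}$ vertices from each part of its template.*
- **(D2)** *Distinct tests in one repetition share no item. Tests in different repetitions intersect within at most $P$ blocks.*
- **(D3)** *A block that is not one of the blocks of a regular box $A$ meets tests of $W(A)$ in at most two repetitions.*
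- **(D4)** *Two distinct vectors agree on at most $\eta R_\ell$ level-$\ell$ functions. Moreover, a vertex outside $V(z)$ lies in at most $\eta\Delta$ of the tests of $z$.*

*Proof.* (D1) The equation over $\mathbb F_p$ selects exactly $h$ blocks of each part in the template. A random affine function has pairwise independent uniform values. By Chebyshev's inequality, with probability $1-O(B^{-1/2})$ it takes every value on a $(1\pm B^{-1/4})/m$ fraction of the prefixes. After a union bound over $O(\log n)$ functions, each part contributes $(1+o(1))hB^L/m=(1+o(1))n/(Ppm)$ vertices, as claimed.

(D2) Distinct polynomials of degree less than $r$ agree at fewer than $r$ points, which gives the first claim. For $j\ne j'$, the values of $y+jx$ and $y+j'x$ determine $(x,y)$. Hence tests in different repetitions share at most one block per part.

(D3) If the block $(i,x,y)$ lies in the same part as a block $(i,x_0,y_0)$ of $A$, we need $y-y_0+j(x-x_0)=0$. This has at most one solution $j$. Otherwise, the values $y+jx+j^2i^r$ of $r+1$ blocks in distinct parts must lie on a polynomial of degree less than $r$. Their $r$-th divided difference must then vanish. The $r$-th divided difference of $i\mapsto i^r$ is 1, so this is a monic quadratic equation in $j$.

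(D4) Whether two vectors agree on an affine function depends only on their difference. There are at most $mn$ nonzero differences, so the first claim fails with probability at most $\sum_\ell mn\,2^{R_\ell}m^{-\eta R_\ell}$. This is $o(1)$ for large $m$, since $R_\ell=\Theta(\log n)$ does not depend on $m$. The second claim follows from the first for vertices in the blocks of $z$, and from (D3) for all other vertices. ∎

We henceforth fix codes with these properties.

### C. Decoding Procedure

The decoder builds a preliminary estimate $\widetilde E$ and keeps a count of its members in each test. A test is *marked* if this count is nonzero.

> **Algorithm 2 (Decoding).**
>
> 1. Use Lemma 1(b) to recover the exceptional edges. Call the regular boxes listed by Lemma 1(a) *candidates*. Initialize $\widetilde E$ to the set of degenerate edges.
> 2. *First pass.* Process the types in non-decreasing order of label. For a non-regular type, add its edges to $\widetilde E$. For a regular type, do the following.
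>    - Say that a node *passes* if all its tests are positive and its unmarked tests have total weight at least $\tau$.
>    - In each candidate of this type, start at the root and descend as long as exactly one child passes. If an item is reached, accept it.
>    - After all candidates of this type have been processed, add the accepted items to $\widetilde E$.
> 3. *Second pass.* Keeping $\widetilde E$ fixed, do the following for each candidate $A$.
>    - Call a test of $W(A)$ *open* if it is positive and contains no member of $\widetilde E\setminus A$. Call a node of level at least 1 *witnessed* if more than $2u$ of its tests are open.
>    - From each witnessed node with no witnessed proper descendant, search downward, entering every child whose tests are all positive.
> 4. Output the exceptional edges and all items visited in Step 3, including starting nodes that are items.

### D. Algorithmic Guarantees

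**Theorem 1.** *Fix $r\ge1$, $\theta\in(0,1)$ and $\epsilon_0>0$. There is a non-adaptive scheme with at most $(1+\epsilon_0)t^*$ tests and $P_e\to0$ whose expected decoding time is $O(\bar k\log n)$, after $\mathrm{poly}(n)$-time pre-processing.*

**Theorem 2.** *Fix $r\ge1$, $\theta\in(0,1)$ and $\epsilon_0,\delta>0$. There is a non-adaptive scheme with at most $(1+\epsilon_0)t^\flat$ tests and $P_e\to0$ whose decoding time is $O(\bar k^{1+\delta})$. It uses no pre-processing, and its design is described by $O(\log^2n)$ words.*

**Remark 1.** For graphs, $t^\flat\le2.49\,\bar k\max\{D,\ln\bar k\}$, whereas DD uses about $\mathrm e\,\bar k\max\{D,\ln\bar k\}$ tests. Thus Theorem 2 improves on DD in both tests and time for every $\theta$. The hidden constants and the degree of the pre-processing polynomial depend on the fixed parameters and are very large. We make no claim of practicality.

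## IV. Analysis

### A. Typical Graphs

A node is *defective* if one of its items is an edge. It is *saturated* if $V(z)$ contains a degenerate edge, which is the analog of a block with an internal edge in [1].

Fix a regular box $A$ and a test $T\in W(A)$ in whose template $A$'s type has rank $\rho$. Define two indicators:

- $X_T=1$ if $T$ contains a non-degenerate edge whose type has rank less than $\rho$.
- $Y_T=1$ if $T$ contains a non-degenerate edge outside $A$ whose type has rank at least $\rho$.

The test is *clean* if $X_T=Y_T=0$. For a node $z$ of $A$ at level at least 1, let $\mathrm{cl}(z)$ be the number of its clean tests. Let $\mathrm{sc}(z)$ be the total weight of its tests with $X_T=0$. We say that $z$ is *masked* if $\mathrm{cl}(z)\le4u$.

A regular box $A$ is *crowded* if it is defective and $V(A)$ contains at least two edges. It is *misleading* if it has a node $z$ at level at least 1 satisfying one of the following:

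- **(M1)** $z$ is defective and $\mathrm{sc}(z)<\tau+2Ku$.
- **(M2)** $z$ is non-defective, has level 1 or a defective parent, and satisfies $\mathrm{cl}(z)\le2u$ and $\mathrm{sc}(z)\ge\tau-2Ku$.

A regular box is *bad* if it is crowded or misleading.

Finally, consider a level-$\ell$ node $z$ of a regular box. It is a *decoy* if there are an edge $e$ of that box and a level $1\le i<\ell$ such that $z^{(i)}=e^{(i)}$, $z^{(i+1)}\ne e^{(i+1)}$, and all the nodes
$$e^{(i+1)},\dots,e^{(L)},\qquad z^{(i+1)},\dots,z^{(\ell)}$$
are masked. There are no decoys when $L=1$.

**Definition 1.** Given a constant $C_2$, we call $G$ *typical* if $|E|\le2\bar k$ and the following hold.

- **(T1)** Every box contains fewer than $C_1$ edges. For every unsaturated node of level at least 1 in a regular box, at most $u$ of its tests contain a degenerate edge.
- **(T2)** Every regular box has at most $C_2$ bad neighbors.
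- **(T3)** Every edge $e$ of a regular box has an unmasked ancestor $e^{(\ell)}$ with $\ell\ge1$ such that $e$ is the only edge inside $V(e^{(\ell)})$.
- **(T4)** There are at most $\bar k$ decoys, and none has level $L$.

**Lemma 4.** *For a suitable constant $C_2$, the hypergraph $G$ is typical with probability $1-o(1)$.*

The proof is given in Appendix D. In the next two lemmas we assume that $G$ is typical and that Step 1 of Algorithm 2 recovers the exceptional edges correctly. By (T2) and (D3), items of bad neighbors occur in at most $2C_2\le u$ repetitions of any window.

### B. Correctness of the Decoder

**Lemma 5.** *After the first pass, $\widetilde E$ and $E$ differ only inside bad boxes.*

*Proof.* We use induction over the types. Non-regular types are handled correctly. So are regular boxes that are not candidates, since these contain no edge. Let $A$ be a candidate that is not bad.

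Among the types in a template containing $A$'s type, those already processed are exactly those of smaller rank. By induction, a test of $W(A)$ is therefore marked if and only if $X_T=1$, unless it contains a degenerate edge or an item of a bad neighbor. An unsaturated node $z$ has at most $2u$ such exceptions, so the weight of its unmarked tests is within $2Ku$ of $\mathrm{sc}(z)$. A saturated node has only marked tests and cannot pass.

Since $A$ is not crowded, it contains at most one edge, and its defective nodes are unsaturated. Those of level at least 1 pass, because (M1) fails.

Now suppose that a non-defective node $z$ passes, and that it has level 1 or a defective parent. Then $z$ is unsaturated and $\mathrm{sc}(z)\ge\tau-2Ku$. Each clean test of $z$ is positive, so it contains a degenerate edge or the edge of $A$. By (T1) and (D4), $\mathrm{cl}(z)\le u+\eta\Delta\le2u$. Thus (M2) holds, a contradiction.

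The descent therefore accepts the edge of $A$ if there is one, and accepts nothing otherwise. ∎

**Lemma 6.** *Algorithm 2 outputs $E$, and its second pass visits $O(\bar k)$ nodes. Moreover, every witnessed node is defective, and the window of each candidate has at most $2C_1\Delta$ open tests.*

*Proof.* Fix a candidate $A$. An open test contains an edge that is not in $\widetilde E\setminus A$. By Lemma 5, this edge belongs to $A$ or to a bad neighbor. Hence there are at most $C_1\Delta+2C_2m^r\le2C_1\Delta$ open tests. We record three facts about a node $z$ of $A$ at level at least 1.

(a) *If $z$ is witnessed, then it is defective and unsaturated.* A saturated node has no open test. By (D4), a non-defective node has at most $C_1\eta\Delta+u\le2u$ open tests.

(b) *If $z$ is defective, unsaturated and unmasked, then it is witnessed.* It has more than $4u$ clean tests, all positive. Such a test is open unless it contains a degenerate edge or a wrongly accepted item of a bad neighbor. This excludes at most $2u$ tests.

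(c) *If $z$ is non-defective and unsaturated and all its tests are positive, then it is masked.* Each clean test contains a degenerate edge or an edge of $A$, so $\mathrm{cl}(z)\le u+C_1\eta\Delta\le2u$.

Let $e$ be an edge of $A$. By (T3) and (b), it has a witnessed ancestor whose vertex set contains no other edge. Let $z_e$ be its deepest witnessed ancestor. Then $e$ is the only edge inside $V(z_e)$, so by (a), $z_e$ has no witnessed proper descendant. Conversely, a witnessed node with no witnessed proper descendant contains some edge $e$, and must equal $z_e$. The searches therefore start exactly at the nodes $z_e$.

The search from $z_e$ reaches $e$. Suppose that it also visits a level-$\ell$ node $z$ that is not an ancestor of $e$. Let $i\ge1$ be the level of their deepest common ancestor. The nodes $e^{(i+1)},\dots,e^{(L)}$ are defective, unsaturated and not witnessed, so they are masked by (b). The nodes $z^{(i+1)},\dots,z^{(\ell)}$ are masked by (c). Thus $z$ is a decoy.

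By (T4), no false item is output, and at most $L|E|+\bar k$ nodes are visited over all candidates. Every defective regular box is a candidate, so no edge is missed. ∎

### C. Proofs of Theorems 1 and 2

We take $L=1$ for Theorem 1. For Theorem 2, we take a constant $L\ge2$ so large that $\exp(d)\le\bar k^{\delta/2}$.

**Error probability.** Lemma 1(b) is applied a constant number of times. Lemmas 1, 3, 4 and 6 therefore give $P_e\to0$.

**Number of tests.** The main design has
$$\frac{|\mathcal Q|\Delta}{NS}\le(1+\epsilon)\binom Pr\frac\Delta S$$
repetitions. Each has $(pm)^r=(1+o(1))(n/P)^rqS/\ln2$ tests. The product is at most $(1+\epsilon+o(1))\bar k\Delta/\ln2$.

Step 2 of Algorithm 1 uses at most $C_0\bar k(\epsilon d+O(1))$ tests, since $(Pph)^r=\Theta(\bar kh^r)$. Step 3 involves at most $\binom P{r-1}+\epsilon\binom Pr\le2\epsilon P^r$ sets, each with $k_U=(1+o(1))(r/P)^r\bar k$. It uses at most $3\epsilon r^rC_0\bar k\ln n$ tests.

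The total is at most $(1+O(\epsilon))\bar k\Gamma/\ln2$, where the implied constant depends only on $r$ and $\theta$. A sufficiently small $\epsilon$ gives both stated bounds.

**Decoding time with pre-processing ($L=1$).** Tabulate the code functions on all prefixes. Index the tests of a window by $(j,\varphi)$. The indices of an item's tests depend only on its type and on the $\sigma$-coordinates of its vertices, and not on its box.

For a fixed type, the result of the first pass in a box is thus a function of $2m^r\Delta=O(\log n)$ bits, recording which tests are positive and which are marked. The second pass outputs the witnessed items, which are determined by the $m^r\Delta$ bits recording which tests are open. We tabulate both functions by exhaustive search, keeping at most $C_1$ items per entry. By (T1) and Lemma 6, this truncation is harmless for typical graphs. The tables have $n^{O(1)}$ entries and take polynomial time to build.

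A window is read in $O(\log n)$ time, using one constant-size interpolation per repetition. Each candidate thus costs $O(\log n)$, and the expected number of candidates is $O(\bar k)$.

It remains to maintain the counts. Adding an item to $\widetilde E$ costs $O(\log n)$. In each repetition, the tests containing a degenerate edge are the solutions of a constant-size linear system, and can be listed in constant time each. By (D1), a test contains $O(1)$ edges in expectation, so all updates take expected time $O(\bar k\log n)$. If Step 1 is wrong, the updates take at most $O(n^{2r}\log n)$ time, but this has probability $O(n^{-3r})$. Adding the time for Lemma 1 proves Theorem 1.

**Decoding time without pre-processing ($L\ge2$).** The code functions occupy $O(\log^2n)$ words, and each is evaluated in $O(\log n)$ time. The prime $p$ can be found by a sieve in time $\bar k^{1+o(1)}$. By Markov's inequality, with probability $1-o(1)$ there are at most $\bar k\log n$ candidates, and Step 1 and the count updates take time $\bar k\,\mathrm{polylog}(n)$.

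The first pass examines at most $LB^r\le L\exp(d)$ nodes per candidate.

To find the witnessed nodes of a candidate, note that each test of a node gives one affine equation for each of its $r$ prefixes. Each level-$\ell$ function occurs in $NS$ assigned repetitions. By (D4), any $\lfloor\eta\Delta\rfloor+1$ tests of a node therefore determine it through Gaussian elimination. A witnessed node has at least this many open tests. For each level, we enumerate all sets of this many open tests from distinct repetitions, solve for the node, and check whether it is witnessed. By Lemma 6 and (4), there are at most $\exp(d)$ such sets.

The downward searches visit $O(\bar k)$ nodes and examine $B^r$ children of each. With probability $1-o(1)$, the total time is thus $\bar k\exp(d)\,\mathrm{polylog}(n)=o(\bar k^{1+\delta})$. Halting after $\bar k^{1+\delta}$ steps adds $o(1)$ to $P_e$, and proves Theorem 2. ∎

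## V. Conclusion

We have shown that, given polynomial-time pre-processing, ER graphs and hypergraphs can be learned non-adaptively with the optimal leading constant in the number of tests and the optimal order of decoding time. Without pre-processing, we reach the threshold in time $\bar k^{1+\delta}$ for $\theta\ge\theta_0$. For smaller $\theta$ we fall short by a factor of at most $3/2$. Natural next steps are (i) to remove that factor, (ii) to reduce $\bar k^{1+\delta}$ to $\bar k\log n$ in Theorem 2, and (iii) to treat noisy outcomes.

## Appendix A: Concentration Inequalities

If $Z$ is a sum of independent indicators with mean at most $\lambda$, then $\mathbb P[Z\ge s]\le(\mathrm e\lambda/s)^s$ for $s\ge\lambda$. Since $h=\Theta(n^{\epsilon(1-\theta)/L})$, the choice of $C_1$ gives
$$\lambda=O(h^{-1}\log^2n)\quad\Longrightarrow\quad\mathbb P[Z\ge C_1]\le n^{-r-2+o(1)}.\tag{$*$}$$
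We also use Hoeffding's inequality: a sum of at most $\Delta$ independent variables in $[0,K]$ falls at least $s$ below its mean with probability at most $\exp(-2s^2/(K^2\Delta))$.

## Appendix B: Proof of Lemma 1

Write $k=k_U$. At height $a\ge0$, divide the blocks into $g_a=\lceil g/2^a\rceil$ consecutive groups of $2^a$ blocks, the last possibly shorter. Each group has at most $2|U|/g_a$ vertices. We start at the greatest height with $g_a\ge k^{1/r}$, where there are $O(k)$ $r$-sets of groups. Call such an $r$-set *active* if its union contains an edge. At each height, the expected number of active sets is at most $g_a^r\,q\,(2r|U|/g_a)^r=O(k)$.

Fix an $r$-set $H$ of groups and $i\in[r]$. The number of edges inside $U$ that meet exactly $i$ groups outside $H$ is binomial, with mean $O_r(kg_a^{i-r})=O_r(k^{i/r})$. With probability $1-\exp(-n^{\Omega(1)})$, all these counts are at most $Ck^{i/r}$, where $C=C(r)$. The complementary event has a negligible effect on the expectations below, so suppose that it does not occur.

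Let $F$ be a binary field of size between $C'k^{1/r}$ and $2C'k^{1/r}$, for a large $C'=C'(r)$. Fix $I\subset F$ whose size is the least power of two that is at least $2r^2$. In one repetition, assign to the groups $2r$-wise independent uniform points $(\iota,v)\in I\times F$. These can be obtained by truncating the values of a random polynomial of degree less than $2r$ over a larger binary field. For each $f\in F[X]$ of degree less than $r$, test the union of the groups with $f(\iota)=v$. This uses $O_r(k)$ tests.

With probability at least $3/4$, the groups of $H$ have distinct values of $\iota$. Their unique common test can then be found in constant time. Any $i\le r$ other groups all join it with conditional probability $|F|^{-i}$. If $H$ is inactive, this test is positive with probability at most $\sum_{i=1}^rCk^{i/r}|F|^{-i}\le1/4$. Thus one repetition eliminates an inactive set with probability at least $1/2$.

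Use $2r+1$ independent repetitions at each height. Replace each survivor by the at most $4^r$ $r$-subsets of its children, and remove duplicates by radix sort. The parents of an active set lie in an active set, so no active set is lost. The list lengths $Z_a$ satisfy
$$\mathbb E Z_{a-1}\le4^r\big(O(k)+2^{-2r-1}\mathbb EZ_a\big)=O(k)+\tfrac12\mathbb EZ_a.$$
Hence $\mathbb EZ_a=O(k)$ at all $\log_2(g/k^{1/r})+O(1)$ heights, which proves (a).

For (b), use singleton blocks and add $\lceil4r\log_2n\rceil$ repetitions at height 0. Each non-edge survives these with probability at most $n^{-4r}$. ∎

## Appendix C: Proof of Lemma 2

Fix an integer $W\ge\max\{2S,4S/\epsilon\}$, and label the types independently and uniformly from $[W]$. Let $\mathcal Q$ consist of the $M$-sets whose $S$ labels are $S$ consecutive integers, in any order. Here asymptotic notation refers to $P\to\infty$.

Condition on a type $J$ having a given label in $[S,W-S+1]$. For each $\rho$, the expected number of templates in which $J$ has rank $\rho$ is
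$$\bar N=\binom{P-r}{M-r}(S-1)!\,W^{1-S}.$$
Two $M$-sets that intersect exactly in $J$ give conditionally independent events. All but an $O(1/P)$ fraction of the pairs of $M$-sets containing $J$ are of this kind. By Chebyshev's inequality, the count is $(1+o(1))\bar N$ with probability $1-o(1)$.

Set $N=\lceil\bar N/(1+\epsilon/2)\rceil$. With probability $1-o(1)$, at most an $\epsilon/2+o(1)$ fraction of the types have labels outside the above range. By Markov's inequality, only an $o(1)$ fraction of the others are non-regular. Finally,
$$\mathbb E|\mathcal Q|=\binom PM(W-S+1)\,S!\,W^{-S}\le\binom Pr\bar N.$$
Disjoint $M$-sets are independent, so $|\mathcal Q|$ also concentrates. This gives the third property. ∎

## Appendix D: Proof of Lemma 4 (Typical Set Probability)

The design is fixed, so all probabilities refer to $G$. We first show that the windows of a bounded number of boxes are nearly independent.

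**Lemma 7.** *Fix a constant $s$ and distinct regular boxes $A_1,\dots,A_s$. On an enlarged probability space there are bits $X^*_{i,T},Y^*_{i,T}$, for $i\in[s]$ and $T\in W(A_i)$, with the following properties.*

1. *They are mutually independent, and independent of the edges in $A_1\cup\dots\cup A_s$.*
2. *If $A_i$'s type has rank $\rho$ in the template of $T$, then $\mathbb P[X^*_{i,T}=0]=a_\rho+o(1)$ and $\mathbb P[Y^*_{i,T}=0]=b_\rho+o(1)$, uniformly.*
3. *With probability $1-n^{-\omega(1)}$, for every $i$ they agree with the indicators $X_T,Y_T$ of $A_i$ in all but $u$ repetitions.*

*Proof.* Call an item *shared* if it belongs to some $A_i$, or lies in two distinct tests of $\bigcup_iW(A_i)$. By (D2), the expected number of shared edges is $O(\mu\log^2n)=n^{-\Omega(1)}$.

If $T$ belongs to only one window, define its starred bits in the same way as $X_T,Y_T$, but ignoring shared items. If $T$ belongs to several windows, use fresh independent bits with the required distributions. Different bits then depend on disjoint sets of unshared items or on fresh randomness, which gives the first property.

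By (D1), each type in the template contributes $(1+o(1))\ln2/S$ expected unshared edges to a test. This gives the second property.

A disagreement for $A_i$ requires a repetition in which $W(A_i)$ contains an item of another $A_{i'}$, or a shared edge outside all $s$ boxes. The first case includes every test common to two windows. By (D3), each such box or edge affects at most two repetitions. The probability of having $u/4$ or more shared edges is $n^{-\Omega(u)}$, and $2s+u/2\le u$. ∎

We write $\mathrm{cl}^*$ and $\mathrm{sc}^*$ for the statistics computed from the starred bits. On the event in the third property, they differ from $\mathrm{cl}$ and $\mathrm{sc}$ by at most $u$ and $Ku$, respectively.

**Lemma 8.** *Let $\mathcal Z$ be a fixed set of nodes of a regular box $A$, with levels $\ell(z)\ge1$ and at most two nodes per level. Then*
$$\mathbb P[\text{all nodes of }\mathcal Z\text{ are masked}]\le\bar k^{2\epsilon}\,2^{-\sum_{z\in\mathcal Z}\Delta_{\ell(z)}}.$$
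*This event is independent of all edges inside $V(A)$.*

*Proof.* Masking depends only on items outside $A$, and none of these lies inside $V(A)$. This gives the independence.

Apply Lemma 7 with $s=1$. Up to probability $n^{-\omega(1)}$, the event implies $\mathrm{cl}^*(z)\le5u$ for each $z\in\mathcal Z$. There are at most $\Phi^{2L}$ choices for the sets of clean tests. By (D4), two nodes at the same level share at most $u$ tests. Hence at least $\sum_z\Delta_{\ell(z)}-11Lu$ distinct tests must be non-clean. These events are independent, each with probability $1-a_\rho b_\rho+o(1)=\frac12+o(1)$. By (3), the probability is at most $\bar k^{\epsilon+o(1)}2^{-\sum_z\Delta_{\ell(z)}}+n^{-\omega(1)}$, which suffices. ∎

We now verify Definition 1. The bound $|E|\le2\bar k$ follows from Chebyshev's inequality.

**Property (T1).** The bound for boxes follows from $(*)$ and a union bound.

Fix a node $z$. By (D1), a test contains $(\ln2)(M^r/(r!S)-1)+o(1)\le C/M$ degenerate edges in expectation, where $C=C(r)$. The number of degenerate edges lying in exactly one test of $z$ is thus binomial with mean at most $C\Delta/M$. It reaches $u/2$ with probability at most
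$$\Big(\frac{2\mathrm eC\Delta}{Mu}\Big)^{u/2}\le n^{-r-1},\tag{6}$$
provided that $M$ is large in terms of $r$, $\theta$ and $\gamma$.

By (D2) and $(*)$, except with probability $n^{-r-2+o(1)}$, fewer than $C_1$ degenerate edges lie in two or more tests of $z$. If $z$ is unsaturated, each of these has a vertex outside $V(z)$. By (D4) and (4), together they affect at most $u/2$ tests. A union bound over the $O(n^r)$ nodes proves (T1).

**Property (T2): crowded neighbors.** A regular box $A$ has $O(h^r\log n)=O(\mu^{-1}\log n)$ neighbors. Each is crowded with probability $O(\mu^2)$, independently for boxes with no common block. The probability that there are $C_1$ crowded neighbors with pairwise disjoint sets of blocks is therefore at most $(O(\mu\log n))^{C_1}\le n^{-r-2+o(1)}$.

Only $O(h^{r-1}\log n)$ neighbors use any given block, and they contain $O(h^{-1}\log n)$ edges in expectation. By $(*)$, with probability $1-o(1)$ they contain fewer than $C_1$ edges, simultaneously for all $O(n^{r+1})$ choices of $A$ and the block.

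Take a maximal family of block-disjoint crowded neighbors. It uses at most $rC_1$ blocks, and every crowded neighbor uses one of them. Thus, with probability $1-o(1)$, every regular box has at most $rC_1^2$ crowded neighbors.

**Property (T2): misleading neighbors.** Apply Lemma 7 to $s$ distinct regular boxes. Let $\mathcal M_i^*$ be the event that $A_i$ has a node satisfying (M1) or (M2), with starred statistics and with $3u$ in place of $2u$. These events are independent. On the agreement event of Lemma 7, $\mathcal M_i^*$ holds whenever $A_i$ is misleading.

For (M1), the choice of the weights and (2) give
$$\mathbb E\,\mathrm{sc}^*(z)\ge(1-\epsilon-o(1))(1+7\epsilon)d\ge(1+5\epsilon)d\ge\tau+3Ku+\epsilon d.$$
By Hoeffding's inequality, $\mathbb P[\mathrm{sc}^*(z)<\tau+3Ku]=n^{-\Omega(1)}$. The box has at most $L\mu$ defective nodes of positive level in expectation, independently of the starred bits. So (M1) contributes at most $\mu n^{-\Omega(1)}$.

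For (M2), each test of rank $\rho$ satisfies
$$\mathbb E\big[\mathbf 1\{X^*\vee Y^*=1\}\exp(w_\rho(1-X^*))\big]=(1-a_\rho)+a_\rho(1-b_\rho)\exp(w_\rho)+o(1)\le1+o(1).$$
Suppose that $\mathrm{cl}^*(z)\le3u$ and $\mathrm{sc}^*(z)\ge\tau-3Ku$. After deleting the clean tests, all remaining tests are non-clean and contribute at least $\tau-6Ku$ to the score. A union bound over the deleted set, Markov's inequality and (3) bound the probability by
$$\Phi\exp(-\tau+6Ku+o(D))\le\exp(-(1+2\epsilon)d).$$
The expected number of nodes that have level 1 or a defective parent is at most $(1+L\mu)B^r\le2\exp(d)$. So (M2) contributes $O(\exp(-2\epsilon d))=O(\mu^2)$.

It follows that $\mathbb P[\mathcal M_i^*]\le\mu n^{-c}$ for a constant $c>0$ that does not depend on $s$. Take $s=\lceil(r+1)/c\rceil$. The probability that some regular box has $s$ misleading neighbors is at most
$$n^r\,\big(O(\mu^{-1}\log n)\big)^s\,\big((\mu n^{-c})^s+n^{-\omega(1)}\big)=o(1).$$
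This proves (T2) with $C_2=rC_1^2+s$.

**Property (T3).** Write $\Delta_{>i}=\sum_{\ell>i}\Delta_\ell$. Suppose that an edge $e$ violates (T3). Let $i$ be the largest level in $[L-1]$ at which $V(e^{(i)})$ contains another edge, or let $i=0$ if there is no such level. Then $e^{(i+1)},\dots,e^{(L)}$ are all masked.

For $i\ge1$, by (5), the probability that $V(e^{(i)})$ contains another edge is
$$O(\mu B^{-ri})=O(\exp(-id))=O\big(2^{-(\Delta-\Delta_{>i})}\big).$$
The last step uses (2) and $(1+7\epsilon)\ln2\le1$. The final bound is trivially valid for $i=0$ as well, where no other edge is required. By Lemma 8, the expected number of violating edges is at most
$$\bar k\sum_{i=0}^{L-1}O\big(2^{-(\Delta-\Delta_{>i})}\big)\,\bar k^{2\epsilon}\,2^{-\Delta_{>i}}=O(\bar k^{1+2\epsilon}2^{-\Delta})=O(\bar k^{-5\epsilon}),$$
since $\Gamma\ge\Lambda$.

**Property (T4).** We may assume that $L\ge2$. By Lemma 8, the expected number of decoys with given levels $i<\ell$ is at most
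$$\bar k^{1+2\epsilon}\,B^{r(\ell-i)}\,2^{-\Delta_{>i}}\,2^{-(\Delta_{>i}-\Delta_{>\ell})}.\tag{7}$$
Since $\Gamma\ge D+\Lambda/2$, equation (2) gives
$$\Delta_{>i}\ge(L-i)d+(1+7\epsilon)\Lambda/2-O(1)\qquad(i<L).$$
Also, $B^r\le\exp(d)\le4^d$. For $\ell=L$, the bound (7) is therefore $O(\bar k^{1+2\epsilon}\,\bar k^{-(1+7\epsilon)})=o(1)$.

For $\ell<L$, we have $\Delta_{>i}-\Delta_{>\ell}\ge(\ell-i)d$. Hence (7) is at most $\bar k^{1+2\epsilon}2^{-\Delta_{>\ell}}=O(\bar k^{1/2})$. Markov's inequality now gives (T4), which completes the proof. ∎

## References

[1] H. Ta and J. Scarlett, "A fast binary splitting approach for non-adaptive learning of Erdős–Rényi graphs," arXiv:2511.17240, 2025.

[2] Z. Li, M. Fresacher, and J. Scarlett, "Learning Erdős–Rényi random graphs via edge detecting queries," *NeurIPS*, 2019.

[3] H. Ta, "Non-adaptive learning of sparse Erdős–Rényi graphs via affine splitting," arXiv:2609.33704, 2026.

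[4] H. Abasi and N. H. Bshouty, "On learning graphs with edge-detecting queries," *ALT*, 2019.

[5] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," *Combinatorics, Probability and Computing*, vol. 30, no. 6, 2021.

[6] W. H. Bay, E. Price, and J. Scarlett, "Optimal non-adaptive probabilistic group testing in general sparsity regimes," *Information and Inference*, vol. 11, no. 3, 2022; arXiv:2006.01325.

[7] E. Price and J. Scarlett, "A fast binary splitting approach to non-adaptive group testing," *APPROX/RANDOM*, 2020.

[8] M. Cheraghchi and V. Nakos, "Combinatorial group testing and sparse recovery schemes with near-optimal decoding time," *FOCS*, 2020.

[9] H.-P. Wang, R. Gabrys, and V. Guruswami, "Quickly-decodable group testing with fewer tests: Price–Scarlett and Cheraghchi–Nakos's nonadaptive splitting with explicit scalars," arXiv:2405.16370, 2024.

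[10] B. Austhof, L. Reyzin, and E. Tani, "Non-adaptive learning of random hypergraphs with queries," arXiv:2501.12771, 2025.

[11] H. Pham and H. Ta, "A fast hierarchical splitting approach for non-adaptive learning of random hypergraphs," arXiv:2605.09970, 2026.

[12] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Transactions on Information Theory*, vol. 10, no. 4, 1964.

[13] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," *Foundations and Trends in Communications and Information Theory*, vol. 15, no. 3–4, 2019.

[14] P. Johann, "A group testing problem for graphs with several defective edges," *Discrete Applied Mathematics*, vol. 117, 2002.

[15] V. K. Amalladinne, J.-F. Chamberland, and K. R. Narayanan, "A coded compressed sensing scheme for unsourced multiple access," *IEEE Transactions on Information Theory*, vol. 66, no. 10, 2020.
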